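# Identifiability of Credal Networks: Recovering Arcs and Hidden Variables from the Joint Credal Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks generalize Bayesian networks by letting each conditional mass function range over a convex set. A Bayesian network cannot in general be recovered from its joint mass function, since arcs may be reversible and different hidden structures may explain the same observations. We show that separately specified credal networks behave in the opposite way. First, we determine exactly when two positive networks have the same strong extension. Their imprecise nodes must have the same parents and the same credal sets, so that an arc can be reversed only between precise nodes. No faithfulness assumption is involved, and a quantitative version rules out approximate reversals of many arcs. Second, we allow hidden root variables, whose number and numbers of states are unknown. For almost all networks with imprecise observed variables, the credal set over these variables still determines every arc between them. If the hidden variables are precise and their children have at least three states, it determines the *whole network*: the hidden variables, their children, their states and all local credal sets. The bounds on every causal effect are then identified, even under confounding that prevents identification in Bayesian networks.

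**Keywords:** Credal Networks, Strong Extension, Separate Specification, Markov Equivalence, Hidden Variables, Identifiability.

## 1 Introduction

This paper is about credal networks (Section 2) [1, 2], in which every conditional mass function of a Bayesian network is replaced by a convex set of mass functions. Most work concerns *separately specified* networks, where the choices from the different sets are unconstrained. The convex hull of the resulting joint mass functions is the *strong extension*, from which inferences are computed.

A basic question is when two networks are the same model. For Bayesian networks, Verma and Pearl [3] characterized the *Markov equivalent* graphs, which carry the same joint mass functions, and Chickering [4] showed that they are connected by elementary arc reversals. For credal networks the issue was raised by Antonucci and Zaffalon [5]. They exhibited a two-node network that ceases to be separately specified when its arc is reversed [5, Sect. 5.3]. They also proved that every credal network is the marginal of a separately specified one with auxiliary variables. Two questions remain. Which changes of graph are possible without auxiliary variables? And once such variables are allowed, how much of a network is determined by the credal set it represents? We know of no earlier general answer to either.

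We make two main contributions. First, we characterize equivalence for positive networks (Section 3). A test on posterior odds reveals the parents of every imprecise node, and only the precise part of a network can be rewritten. The conclusion is stable: under uniform bounds on degrees, positivity and imprecision, omitting or reversing $m$ arcs changes the upper probability of some event by an amount exponentially close to one.

Second, we show that uniqueness survives marginalization. The construction in [5] uses only precise and vacuous credal sets. When these two kinds are excluded at the observed nodes, the arcs between observed variables are determined in spite of hidden confounders (Section 4). Our main result, Theorem 4, goes on to recover the hidden variables themselves, with no bound on their number or size (Section 5). An application to causal inference follows (Section 6).

The closest earlier ideas come from outside imprecise probability. Freely varying parameters of graphical models were studied by Dawid and Lauritzen [6]. Geiger and Heckerman [7] showed that, among positive prior densities, independence of the parameters survives the reversal of a two-node network only for the Dirichlet. Our first theorem shows that no positive imprecise credal set plays that role. Tian and Pearl [8] orient arcs by using changes in individual mechanisms. Guo et al. [9] identify the graph from exchangeable data, assuming stochastically independent mechanisms and faithfulness. A credal set supplies neither labelled changes nor a distribution over mechanisms. With hidden variables, Allman et al. [10] study identifiability of the parameters of given graphs. Kivva et al. [11] recover hidden structure when no arcs join observed variables and an oracle supplies mixture components.

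Open questions are discussed in Section 7, and the proofs are in Appendix A.

## 2 Basic Notation and Credal Networks

Let $\mathbf X:=(X_1,\dots,X_n)$ be variables with finite possibility spaces $\Omega_i$. Every variable in this paper has at least two states. A *credal set* is a non-empty polytope of mass functions. It is *precise* if it is a single point, *vacuous* if it is the whole simplex, and *positive* if all its elements are strictly positive.

A *gamble* is a real function $f$ of the state, and $P(f)$ is its expectation. For a credal set $F$, we write $F[f]$ for the face on which $P(f)$ is maximal. We often use the fact that a mixture of elements of $F$, with positive weights, lies in $F[f]$ if and only if all its components do.

**Definition 1** *A separately specified credal network (CN) over $\mathbf X$ consists of a directed acyclic graph $\mathcal G$ and a local credal set $K(X_i|\pi_i)$ for each $X_i$ and each state $\pi_i$ of its parents.*

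We call $r=(i,\pi_i)$ a *row* and denote its credal set by $K_r$. The upper probability of a state $b$ in $K_r$ is $\overline\theta_r(b)$. A *selection* $\theta$ picks some $\theta_r\in K_r$ for every row. The *strong extension* is
$$K(\mathbf X):=\mathrm{CH}\{P_\theta\},\qquad P_\theta(\mathbf x):=\prod_{i=1}^n\theta_{(i,\pi_i)}(x_i),\tag{1}$$
where CH denotes the convex hull and $\pi_i$ is consistent with $\mathbf x$.

Two CNs are *equivalent* if they have the same strong extension. A CN is *positive* if all its local credal sets are. A node is *imprecise* if at least one of its local credal sets is not precise.

## 3 Equivalent Credal Networks

### 3.1 A Test for Arcs

Consider a positive CN and two variables $X_j$ and $X_i$. Fix distinct states $a,a'$ of $X_j$ and a state $\mathbf z$ of the other $n-2$ variables. For each $b\in\Omega_i$, the upper posterior odds of $a$ against $a'$ are
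$$O_b:=\max_{P\in K(\mathbf X)}\frac{P(a,b,\mathbf z)}{P(a',b,\mathbf z)}.\tag{2}$$
We say that several maxima are *jointly attained* if a single $P$ attains all of them.

**Proposition 1** *The odds $(O_b)_{b\in\Omega_i}$ fail to be jointly attained if and only if $X_j$ is a parent of $X_i$ and at least one of the two credal sets of $X_i$ consistent with $(a,\mathbf z)$ and $(a',\mathbf z)$ is imprecise.*

As an example, take the network $A\to B$ of [5, Sect. 5.3], where $P(a)\in[\frac14,\frac12]$, $P(b|a)\in[\frac12,\frac34]$ and $P(b|\neg a)=\frac34$. The upper probability of $a$ given $b$ requires $P(b|a)=\frac34$, while that of $a$ given $\neg b$ requires $P(b|a)=\frac12$. Hence $A$ is a parent of $B$ in every equivalent CN.

If all local credal sets are imprecise, any choice of $a,a',\mathbf z$ will do. The graph is then found by $n(n-1)$ tests, whatever its in-degree.

### 3.2 Equivalence and Arc Reversal

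**Theorem 1** *Two positive CNs over $\mathbf X$ are equivalent if and only if: (i) they have the same imprecise nodes; (ii) each imprecise node has the same parents and the same local credal sets in both; (iii) the product of the conditional probabilities of the remaining nodes is the same function of $\mathbf x$ in both.*

In particular, a positive CN whose nodes are all imprecise is equivalent to no CN but itself. There are no exceptional parameter values. An arc $X_j\to X_i$ is detected even if the credal sets of $X_i$ are identical for all states of $X_j$.

The question of arc reversal now has a complete answer for positive networks.

**Corollary 1** *Consider a positive CN with graph $\mathcal G$, and let $\mathcal G'$ be Markov equivalent to $\mathcal G$. An equivalent CN with graph $\mathcal G'$ exists if and only if every arc oriented differently in the two graphs joins two precise nodes.*

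### 3.3 Approximate Equivalence

One might hope to reverse arcs at the price of a small error, for instance by enlarging the new local credal sets. The next result shows that the error approaches its largest possible value.

**Theorem 2** *For every $d\ge1$ and $\rho,w\in(0,1]$ there is $c>0$ with the following property. Let $\mathcal N$ and $\mathcal N'$ be CNs over $\mathbf X$ in which each node has at most $d$ neighbours. Suppose that all local probabilities of $\mathcal N$ are at least $\rho$, and that $\sum_b\overline\theta_r(b)\ge1+w$ for all its rows. If $m$ directed arcs of $\mathcal N$ are not arcs of $\mathcal N'$, then the upper probabilities of some event in the two networks differ by at least $1-3e^{-cm}$.*

Nothing is assumed about the credal sets of $\mathcal N'$. For example, let $\mathcal N$ be a long chain satisfying the hypotheses. Then every separate specification of the reversed chain is wrong by almost one on some upper probability.

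## 4 Credal Networks with Hidden Variables

We now suppose that only a marginal of the strong extension is known.

**Definition 2** *A CN with hidden variables is a CN over $(\mathbf U,\mathbf X)$ in which each variable of $\mathbf U$ is a root, has a positive credal set and has at least one child. Its observed graph is the subgraph induced by $\mathbf X$. Its observed credal set $K(\mathbf X)$ is the marginal for $\mathbf X$ of its strong extension.*

The array $\mathbf U$ may be empty. Let $H_i$ be the set of hidden parents of $X_i$. From now on $\pi_i$ refers only to the observed parents, so that the rows of $X_i$ are triples $(i,\pi_i,\mathbf u_{H_i})$. Let $\mathcal P$ be the finite set of product mass functions over $\mathbf U$ obtained by choosing a vertex for each hidden variable. Then $K(\mathbf X)$ is the convex hull of the mass functions
$$P_{p,\theta}(\mathbf x):=\sum_{\mathbf u}p(\mathbf u)\prod_{i=1}^n\theta_{(i,\pi_i,\mathbf u_{H_i})}(x_i),\qquad p\in\mathcal P.\tag{3}$$

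The network is *tie-free* if, for each $\mathbf x$, only one $p\in\mathcal P$ maximizes $\max_\theta P_{p,\theta}(\mathbf x)$. This is automatic when the hidden variables are precise. In general it holds for almost all parameters, as shown in the proof of Proposition 2.

**Theorem 3** *Consider two tie-free CNs with hidden variables. Suppose that each local credal set of an observed variable contains a strictly positive mass function and is neither precise nor vacuous. If the networks have the same observed credal set, then they have the same observed graph.*

The two networks need not have the same hidden variables. The theorem applies to binary variables and to local models given by probability intervals. Neither exclusion can simply be dropped, since a complete graph can be reordered at will if all its credal sets are precise, or if all are vacuous.

## 5 From the Observed Credal Set to the Whole Network

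### 5.1 Networks in General Position

Two ambiguities are unavoidable. Hidden variables with the same children can be merged. A precise hidden variable with a single child can be summed out by averaging the credal sets of that child. The first condition below removes these ambiguities, and the other two exclude numerical coincidences. The word *edge* always refers to polytopes.

**Definition 3** *A CN with hidden variables is in general position if:*

* *(G1) each hidden variable has at least two children, and no two have the same set of children;*
* *(G2) the local credal sets of the observed variables are positive and imprecise, the endpoints of each of their edges differ in every coordinate, and no edge of one set is parallel to an edge of another with the same $(i,\pi_i)$ and a different $\mathbf u_{H_i}$;*
* *(G3) the network is tie-free, and each $p\in\mathcal P$ takes distinct values on distinct states $\mathbf u$.*

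**Proposition 2** *Fix a graph satisfying (G1), and possibility spaces such that each child of a hidden variable has at least three states. Let each local credal set be the convex hull of a prescribed number of points, at least two for the observed variables. Then the network is in general position for Lebesgue-almost all choices of these points.*

### 5.2 The Identification Theorem

**Theorem 4** *Consider two CNs with hidden variables, both in general position, that have the same observed credal set.*

*(i) If all their hidden variables are precise, then the networks coincide, up to renaming the hidden variables and their states.*

*(ii) Suppose instead that each observed variable has at least three states, and that each child of a hidden variable also has an observed parent. Then the networks coincide up to such a renaming, except possibly for the credal sets of the hidden variables.*

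The number of hidden states may be arbitrarily large compared with the number of observed ones.

To see the idea, consider the *bow* graph, with arcs $U\to A$, $U\to B$ and $A\to B$, where $U$ is hidden and precise. Maximizing the expectation of a generic gamble $g$ on $A$ selects a vertex $v_u(g)$ of each $K(A|u)$. On the resulting face of the observed credal set, the vector $P(a,B)$ ranges over the Minkowski sum
$$\sum_u p(u)\,v_u(g)(a)\,K(B|a,u).\tag{4}$$
As $g$ moves, the vertices $v_u(g)$ change one at a time. Each change rescales a single summand of (4), and so isolates a single hidden state. The proof makes such changes at several nodes at once, in order to isolate one term of (3).

### 5.3 Two Limits of the Theorem

*Binary variables.* Part (i) has no analogue for binary children. In a positive bow network let $A$ and $B$ be binary, and let $U$ be precise with four states. Let $l_u(a)$ be the lower probability of $a$ given $u$, and put $s_u:=1-\sum_a l_u(a)$. The upper expectation of a gamble $f$ is
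$$\sum_u\Big[\sum_a p(u)l_u(a)\,h_{a,u}+p(u)s_u\max_a h_{a,u}\Big],\tag{5}$$
where $h_{a,u}$ is the upper expectation of $f(a,\cdot)$ under $K(B|a,u)$.

Fix a state $a_0$. For every $f$, the vector $(h_{a_0,u})_u$ lies in the span of three fixed vectors: the constant one, and those of the lower and of the upper probabilities of $b$ given $(a_0,u)$. Take a small non-zero $\varepsilon\in\mathbb R^4$ orthogonal to all three. Add $\varepsilon_u$ to both $p(u)$ and $p(u)l_u(a_0)$, keeping the other coefficients of (5) fixed. This gives a continuum of networks with different $p$ and the same observed credal set.

*Hidden credal sets.* The exception in part (ii) is necessary. Let the only hidden variable $U$ be binary, and let its children be the non-roots of the observed graph. Suppose that each local credal set given $u_2$ lies inside the corresponding one given $u_1$, which is compatible with general position. For a fixed choice at the observed roots, the convex hull of (3) is $p(u_1)F_1+p(u_2)F_2$, for convex sets $F_2\subseteq F_1$. This set grows with $p(u_1)$. The lower probability of $u_1$ therefore has no effect on the observed credal set.

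## 6 An Application: Interventions under Hidden Confounding

Read the arcs causally. An *intervention* replaces the credal sets of some observed variables by degenerate mass functions on prescribed states. For Bayesian networks with hidden variables, its effect is in general not determined by the observed mass function, even when the graph is known. The bow graph is the standard example [12, Ch. 3]. Theorem 4(i) immediately gives the opposite conclusion for credal networks.

**Corollary 2** *Among CNs in general position with precise hidden variables, the observed credal set determines the lower and upper probability of every event about $\mathbf X$ under every intervention. Neither the graph nor the hidden variables need to be known.*

## 7 Conclusions and Outlooks

Separate specification ties a credal set to a graph. The failure of arc reversal noticed in [5] occurs, for positive networks, at every arc that touches an imprecise node. The same rigidity makes hidden variables identifiable for almost all networks in the classes of Theorem 4.

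Several problems remain open. Condition (G2) excludes local models whose edges are parallel by design, such as contamination models. For these we recover the observed graph, but not the hidden structure. We also do not know whether the assumption on observed parents in Theorem 4(ii) can be dropped. Finally, Theorems 3 and 4 take the observed credal set as given. Quantitative versions, in the manner of Theorem 2, would be a first step towards estimating the network from data collected in many environments.

## A Proofs of the Theorems

**Proof of Proposition 1** The odds under a mixture are a weighted mean, with positive weights, of the odds under its components. It is therefore enough to consider selections.

In $P_\theta(a,b,\mathbf z)/P_\theta(a',b,\mathbf z)$ all factors cancel except those of $X_j$ and its children. What remains is a product of positive functions of distinct rows. It is maximal exactly when the rows that occur satisfy two requirements:

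* the row of $X_j$ maximizes $\theta(a)/\theta(a')$;
* for each child $X_k$, the row with $X_j=a$ maximizes, and the row with $X_j=a'$ minimizes, the probability of the value of $X_k$ in $(b,\mathbf z)$.

Which rows occur may depend on $b$. What is required of a given row does not, unless $k=i$. So the odds are jointly attained if $X_i$ is not a child of $X_j$.

If it is a child, joint attainment also requires that its row for $(a,\mathbf z)$ maximize every coordinate, and that its row for $(a',\mathbf z)$ minimize every coordinate. Two mass functions ordered coordinatewise are equal. This is therefore possible exactly when both credal sets are precise. ∎

**Proof of Theorem 1** Sufficiency follows from (1). For necessity we read (i)–(iii) from the strong extension.

Fix $i$ and a state $\mathbf z$ of all the other variables. The probability $P_\theta(b,\mathbf z)$ is maximal exactly when each of its factors is. A row of $X_k$, with $k\ne i$, must maximize $\theta(z_k)$ whatever $b$ is. Hence the upper probabilities of the states $(b,\mathbf z)$, $b\in\Omega_i$, are jointly attained if and only if the credal set of $X_i$ consistent with $\mathbf z$ is precise. This gives (i).

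If $X_i$ is imprecise, Proposition 1 shows that $X_j$ is its parent exactly when joint attainment fails for some $a,a',\mathbf z$. So its parents agree in the two networks. Moreover $P_\theta(X_i|\pi_i)=\theta_{(i,\pi_i)}$, and conditioning a mixture gives a mixture of these vectors. Thus $K(X_i|\pi_i)=\{P(X_i|\pi_i):P\in K(\mathbf X)\}$, which gives (ii).

Finally, the upper probability of $\mathbf x$ is $\prod_i\overline\theta_{(i,\pi_i)}(x_i)$. Dividing by the factors of the imprecise nodes gives (iii). ∎

**Proof of Corollary 1** By (1), a CN equivalent to a positive one is positive. Both endpoints of a reversed arc change their parents, so Theorem 1 gives necessity.

An arc $X_j\to X_i$ is *covered* if the parents of $X_i$ are $X_j$ and the parents of $X_j$. By [4], $\mathcal G$ can be turned into $\mathcal G'$ by successive reversals of covered arcs, using only arcs on which the two graphs disagree. If both endpoints are precise, Bayes' rule performs such a reversal without changing the product of their two tables. The strong extension is then unchanged. ∎

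**Proof of Theorem 2** We may assume that $\mathcal N'$ is positive. The general case follows by mixing its credal sets with a vanishing amount of the uniform mass function, since upper probabilities then converge and there are finitely many events. Put
$$\mu:=\rho^{2d+2},\qquad\delta:=w\mu^2/8,\qquad q:=\rho^{12d^2},$$
and fix a reference state $\mathbf x^0$.

*Step 1: one arc.* Let $X_j\to X_i$ be an arc of $\mathcal N$ but not of $\mathcal N'$. Let $L$ and $L'$ be the two posterior credal sets of the pair $B:=\{X_j,X_i\}$, given that all other variables agree with $\mathbf x^0$. We claim that their Hausdorff distance $\eta$, in the maximum norm, is at least $\delta$.

All coordinates of points of $L$ are at least $\mu$. Indeed, the posterior of a selection is proportional to a product of at most $2d+2$ local probabilities, those of the pair and its children. These products sum to at most one over the states of the pair.

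Fix $a\ne a'$, and let $O_b$ and $O'_b$ be the upper odds (2) in the two networks. Consider the linear function
$$\psi(Q):=\sum_b Q(a',b)\left(1-\frac{Q(a,b)}{Q(a',b)\,O_b}\right).$$
Let $r$ be the row of $X_i$ in $\mathcal N$ consistent with $a$ and the conditioning state. For the posterior of a selection, the product form in the proof of Proposition 1 shows that the bracket is at least
$$1-\theta_r(b)/\overline\theta_r(b)\ge\overline\theta_r(b)-\theta_r(b).$$
Summing over $b$ and using linearity gives $\psi\ge\mu w$ on $L$.

If $\eta>\mu/2$ the claim holds. Otherwise, corresponding coordinates of points of $L$ and $L'$ at distance at most $\eta$ differ by a factor of at most $e^{2\eta/\mu}$. In particular $O_b\le e^{4\eta/\mu}O'_b$. By Proposition 1, some $Q'\in L'$ attains all the $O'_b$. A point $Q\in L$ within $\eta$ of $Q'$ then has odds at least $e^{-8\eta/\mu}O_b$ for every $b$. Hence $\mu w\le\psi(Q)\le8\eta/\mu$, which proves the claim.

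The distance to a convex set is a convex function. So one of the two sets has an extreme point at distance at least $\delta$ from the other. This point is the posterior of a selection, and we call it the *witness* of $B$. By separation in the dual norm, followed by subtraction of a constant, there is a gamble $h_B$ with $\max h_B-\min h_B\le1$ whose expectation is at least $\delta/2$ at the witness and at most $-\delta/2$ on the other set.

*Step 2: many arcs.* Measure distances in the undirected union of the two graphs, which has degree at most $2d$. Let $\partial B$ consist of the nodes at distance one or two from $B$, so that $|\partial B|\le12d^2$. At most $62d^4$ nodes lie within distance four of a pair. We can therefore greedily choose at least $m/(62d^5)$ of the $m$ pairs, at mutual distances of at least five. Among them, keep $t\ge m/(124d^5)$ pairs whose witnesses belong to the same network.

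The sets $B\cup\partial B$ are disjoint. The posterior of $B$ given all other variables depends only on the values of $\partial B$ and on rows of nodes in $B\cup\partial B$. Hence a single selection $\theta^*$ realizes all $t$ witnesses.

Call $B$ *matched* if $\partial B$ agrees with $\mathbf x^0$. Let $M$ count the matched pairs, and let $Z$ be the sum of their gambles $h_B$. Condition on the variables outside the $t$ pairs. This fixes which pairs are matched, and it makes the pairs independent under any selection of either network.

Hoeffding's inequality [13] states that a sum of $M$ independent variables, each with range of length at most one, deviates from its mean by $s$ or more in a given direction with probability at most $e^{-2s^2/M}$. Put $\beta:=e^{-tq\delta^2/4}$. When $M\ge tq/2$, the conditional probability of $Z\le0$ under $\theta^*$ is thus at most $\beta$. So is that of $Z>0$ under any selection of the other network.

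Under any selection of $\mathcal N$, each variable takes its reference value with probability at least $\rho$, given its predecessors. Since the sets $\partial B$ are disjoint, $M$ stochastically dominates a binomial variable with parameters $t$ and $q$. By the Chernoff bound, $M<tq/2$ has probability at most $e^{-tq/8}\le\beta$.

If the witnesses belong to $\mathcal N$, take the event $\{M\ge tq/2\text{ and }Z>0\}$. Otherwise take $\{M<tq/2\text{ or }Z>0\}$. In both cases the upper probabilities differ by at least $1-3\beta$. The theorem follows with $c:=q\delta^2/(496d^5)$. ∎

The next two theorems need a description of certain faces. A *restriction* of a CN with hidden variables is given by one $p\in\mathcal P$ and a non-empty face $F_r$ of each observed local credal set $K_r$. Its credal set is $\mathrm{CH}\{P_{p,\theta}:\theta_r\in F_r\text{ for all }r\}$. A term of the sum (3) is *live* if its maximum over the restriction is positive. The indicator of $\mathbf x$ is written $1_{\mathbf x}$.

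**Lemma 1** *If $F$ is the credal set of a restriction, so is $F[1_{\mathbf x}]$. For each row $r$ of a variable $X_i$ that occurs in a live term, $F_r$ is replaced by its face maximizing $\theta(x_i)$. The other rows are unchanged. For a tie-free network the same holds with $F=K(\mathbf X)$, where $p$ is the unique maximizer for $\mathbf x$.*

**Proof** Each row enters (3) through at most one coordinate, so all terms can be maximized together. A selection is therefore optimal exactly when it maximizes every term. A live term is a product of non-negative factors from distinct rows, and it is maximal exactly when each factor is. The other terms vanish identically. For $F=K(\mathbf X)$, apply this to each $p\in\mathcal P$ and keep the unique best one. ∎

**Proof of Theorem 3** Fix $i\ne j$ and an order of $\Omega_i$. For a state $\mathbf z'$ of the observed variables other than $X_i$, let $F(\mathbf z')$ be the face of $K(\mathbf X)$ obtained by successively maximizing the probabilities of $(b,\mathbf z')$, $b\in\Omega_i$. We prove the following criterion, which refers only to $K(\mathbf X)$.

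> $X_j$ is a parent of $X_i$ if and only if there are $\mathbf z$ and $\mathbf z'$, differing only at $X_j$, such that the maxima over $F(\mathbf z')$ of $P(b,\mathbf z)$, $b\in\Omega_i$, are not jointly attained.

By Lemma 1, $F(\mathbf z')$ is the credal set of a restriction. This restriction has two properties:

* (a) for $k\ne i$, each row of $X_k$ is either unrestricted or restricted to the maximizers of $\theta(z'_k)$ in $K_r$;
* (b) the rows of $X_i$ consistent with $\mathbf z'$ are reduced to single points, and its other rows are unrestricted.

Property (a) holds after every step, because only the coordinate $z'_k$ is ever maximized. In particular, the factors with $k\ne i$ always have positive maxima. Now consider the step for $b$ and a row of $X_i$ consistent with $\mathbf z'$. Either $\theta(b)$ vanishes on its current face, or the row occurs in a live term. In both cases $\theta(b)$ is constant after that step. This proves (b).

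Suppose that $X_j$ is not a parent of $X_i$. Then the rows of $X_i$ consistent with $\mathbf z$ are single points, by (b). Maximizing $\theta(z_k)$ in every row of every other $X_k$ attains all the maxima jointly.

Suppose that $X_j$ is a parent of $X_i$, so that $X_i$ is not a parent of $X_j$. Choose any $\mathbf u$ and any values of the observed variables other than $X_i$ and $X_j$. They determine a row $s$ of $X_j$. Since $K_s$ is not vacuous, some state $a'$ has $\overline\theta_s(a')<1$. A maximizer of $\theta(a')$ in $K_s$ then gives positive probability to some $a\ne a'$. Complete the chosen values to $\mathbf z'$ with $a'$, and to $\mathbf z$ with $a$.

For every $b$, the term of $\mathbf u$ in the probability of $(b,\mathbf z)$ is live in $F(\mathbf z')$. For $X_j$ this follows from (a) and the choice of $a$. For $k\ne i,j$ it follows from (a), since $z_k=z'_k$. The row $r$ of $X_i$ in this term is unrestricted by (b), and $K_r$ contains a positive mass function. Joint attainment would thus require $\theta_r(b)=\overline\theta_r(b)$ for all $b$, which is impossible because $K_r$ is imprecise. ∎

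**Proof of Proposition 2** Vertices are generating points, and edges join generating points. Each failure of (G2) or (G3) therefore makes one of finitely many polynomials in these points vanish. It suffices to check that none of them is identically zero on the product of simplices.

This is clear for zero coordinates and for equal coordinates. Parallelism involves two independently chosen differences in a space of dimension at least two. An equality $p(\mathbf u)=p(\tilde{\mathbf u})$ fails when $p$ is concentrated on $\mathbf u$.

A tie gives $P_{p,\theta}(\mathbf x)=P_{\tilde p,\theta}(\mathbf x)$, where $\theta$ consists of generating points and $p,\tilde p$ come from different choices of generating points. Choose the latter so that $p(\mathbf u)\ne\tilde p(\mathbf u)$ for some $\mathbf u$. Set $\theta_r(x_i)$ to one in the rows consistent with $\mathbf u$ and to zero in the others. Every hidden variable has a child, so the two sides become $p(\mathbf u)$ and $\tilde p(\mathbf u)$. ∎

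**Proof of Theorem 4** Primes refer to the second network. By Theorem 3 the observed graphs coincide, and we number their nodes in topological order.

In case (i), let $J:=\{1,\dots,n\}$. In case (ii), let $J$ index the non-roots of the observed graph. The other nodes then have no parents at all, so their credal sets are marginals of $K(\mathbf X)$ and agree in the two networks. In both cases $J$ contains all children of hidden variables, and we may assume that it is non-empty.

For a state $\mathbf x$ we choose a *base face* $F$. In case (i), $F:=K(\mathbf X)$. In case (ii), $F:=K(\mathbf X)[1_{\mathbf y}]$, where $\mathbf y$ differs from $\mathbf x$ in every coordinate. By Lemma 1, $F$ is in both networks the credal set of a restriction, with hidden mass functions $p$ and $p'$. For $k\in J$, the rows of $X_k$ consistent with $\mathbf x$ are unrestricted. For $k\notin J$, the only row of $X_k$ is reduced to a point by (G2), and this point is the same in both networks.

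*Step 1: quantities determined by $F$.* For $k\in J$ and each $\pi_k$, consider the hyperplanes of $\mathbb R^{\Omega_k}$ orthogonal to a difference of two vertices of some $K(X_k|\pi_k,\mathbf u_{H_k})$, in either network. If a gamble $g_k$ lies on none of them, each of these sets has a unique maximizer $v_{k,\mathbf u}(g_k)$. Here $\pi_k$ is understood to be consistent with $\mathbf x$. For $k\notin J$, let $g_k$ be arbitrary and let $v_{k,\mathbf u}(g_k)$ be the point found above.

Let $f_k$ equal $g_k(X_k)$ on the event $\{X_1=x_1,\dots,X_{k-1}=x_{k-1}\}$, and zero elsewhere. By induction on $k$, the face $F[f_1]\cdots[f_k]$ is obtained by fixing, for each $l\le k$, the rows of $X_l$ consistent with $\mathbf x$ at $v_{l,\mathbf u}(g_l)$. Indeed, once the earlier rows are fixed, the expectation of $f_k$ is a linear combination of the expectations of $g_k$ in these rows of $X_k$, with constant positive coefficients.

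On this face, the vector $P(x_1,\dots,x_{k-1},X_k)$ is constant and equals
$$S_k(g):=\sum_{\mathbf u}p(\mathbf u)\Big[\prod_{l<k}v_{l,\mathbf u}(g_l)(x_l)\Big]v_{k,\mathbf u}(g_k).\tag{6}$$
Thus $S_k(g)$ is the same in both networks. So is the $x_n$-coordinate of $S_n(g)$, namely
$$T(g):=\sum_{\mathbf u}p(\mathbf u)\prod_{k=1}^n v_{k,\mathbf u}(g_k)(x_k).\tag{7}$$

*Step 2: crossings.* Fix $k\in J$ and $\pi_k$. Take a point $g^0$ on exactly one of the hyperplanes. A *crossing* $c=(g^-,g^+)$ consists of one gamble from each of the two open cells of the arrangement adjacent to $g^0$.

In each local credal set, the face maximizing $g^0$ is a vertex or an edge, because all differences of its vertices are normal to that hyperplane. In the first case $g^-$ and $g^+$ select the same vertex. In the second they select the two endpoints, and we say that the row *jumps*. Every edge arises in this way: the gambles exposing it form a non-empty relatively open part of one hyperplane, which the other hyperplanes do not cover.

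By (G2), at most one row of each network jumps at $c$. If one does, call $c$ *active* in that network. Let $v(c)$ be the endpoint selected by $g^+$, and let $\Delta(c)$ be $v(c)$ minus the other endpoint.

Across $c$, the vector (6) changes by a positive multiple of $\Delta(c)$ if $c$ is active, and does not change otherwise. Hence the two networks have the same active crossings, and
$$\Delta'(c)=\lambda(c)\,\Delta(c)\quad\text{for some }\lambda(c)>0.\tag{8}$$

*Step 3: isolating a hidden state.* Given $\mathbf x$, choose an active crossing $c_k$ for each $k\in J$. Say that this tuple *points to* $\mathbf u$ if, for each $k\in J$, the row jumping at $c_k$ is $(k,\pi_k,\mathbf u_{H_k})$. A tuple points to at most one state. Every observed local credal set has an edge. So every $\mathbf u$ is pointed to by some tuple, and any crossing whose row is consistent with $\mathbf x$ and $\mathbf u$ extends to such a tuple.

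Take the difference of (7) across $c_k$, successively for all $k\in J$. A term survives only if all its factors with $k\in J$ jump. The result is zero if the tuple points to no state. If it points to $\mathbf u$, the result is
$$\gamma\,p(\mathbf u)\prod_{k\in J}\Delta(c_k)(x_k),\tag{9}$$
where $\gamma>0$ collects the factors with $k\notin J$ and is the same in both networks. By (G2), the number (9) is non-zero. Thus a tuple points to some $\mathbf u$ in the first network if and only if it points to some $\mathbf u'$ in the second.

For such a tuple, fix $k\in J$, hold $g_k$ at the second gamble of $c_k$, and take differences across the other crossings only. By (G1), every hidden variable has a child other than $X_k$. So again only the term of $\mathbf u$ survives, and the result is
$$\gamma\,p(\mathbf u)\,v(c_k)(x_k)\prod_{l\in J\setminus\{k\}}\Delta(c_l)(x_l).\tag{10}$$
The ratio of (10) to (9) is the same in both networks. Together with (8), this gives
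$$v'(c_k)(x_k)=\lambda(c_k)\,v(c_k)(x_k).$$

The objects $v(c_k)$, $v'(c_k)$ and $\lambda(c_k)$ depend only on $k$, $\pi_k$ and $c_k$. We may therefore repeat the argument for each $x_k\in\Omega_k$, choosing the base face and the other crossings anew. Summing over $x_k$ gives $\lambda(c_k)=1$. Hence each active crossing traverses the same edge, with the same endpoints, in both networks. Equation (9) now yields
$$p(\mathbf u)=p'(\mathbf u').\tag{11}$$

*Step 4: matching joint hidden states.* By (11) and (G3), for a fixed base face the state $\mathbf u'$ depends only on $\mathbf u$. The states to which a tuple points do not depend on the base face. Moreover, any two states of $\mathbf X$ admit a common base face; in case (ii) this is because each variable has at least three states. Hence $\mathbf u'=\varphi(\mathbf u)$ for a single map $\varphi$, valid for all $\mathbf x$ and all tuples. By symmetry, $\varphi$ is a bijection.

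By Step 3, the sets $K(X_k|\pi_k,\mathbf u_{H_k})$ and $K'(X_k|\pi_k,\varphi(\mathbf u)_{H'_k})$ have the same edges, so they are equal.

If $\mathbf u$ and $\tilde{\mathbf u}$ agree on $H_k$, they are pointed to by tuples sharing the crossing $c_k$. Then $\varphi(\mathbf u)$ and $\varphi(\tilde{\mathbf u})$ agree on $H'_k$. The converse holds by symmetry.

*Step 5: separating the hidden variables.* Following an idea used in [11], we pass from sets of hidden parents to their intersections. For non-empty $C\subseteq J$, let $\mathcal A_C$ be the partition of the hidden states according to their values on $\bigcap_{k\in C}H_k$.

Two states lie in the same block exactly when they are joined by a sequence in which consecutive states agree on $H_k$ for some $k\in C$. To construct the sequence, change the differing variables one at a time, noting that each is absent from some such $H_k$. By Step 4, $\varphi$ therefore maps $\mathcal A_C$ to $\mathcal A'_C$.

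Let $\mathcal B_C$ be the common refinement of the partitions $\mathcal A_D$ with $C\subsetneq D\subseteq J$, taken to be trivial if $C=J$. It records the hidden variables whose sets of children strictly contain $C$. The map $\varphi$ also carries $\mathcal B_C$ to $\mathcal B'_C$.

Fix one base face. By (11), $\varphi$ preserves the probabilities of blocks. Divide the probability of the $\mathcal A_C$-block of $\mathbf u$ by that of its $\mathcal B_C$-block. Since $p$ is a product, the ratio is the marginal probability $p_C(u_C)<1$ if there is a hidden variable $U_C$ whose set of children is exactly $C$. Otherwise the ratio is one.

Consequently the two networks have hidden variables for the same sets $C$, and $p_C(u_C)=p'_C(\varphi(\mathbf u)_C)$. Both marginals are injective by (G3). So $\varphi$ acts by a separate bijection on the states of each hidden variable.

This is the required renaming. It preserves the graph and, by Step 4, all observed local credal sets. In case (i) it also preserves the mass functions of the hidden variables. ∎
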